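# Convergence to all local Pareto optima of subanalytic problems with polylogarithmically many evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The purpose of a population is to approximate a set. Three such sets are commonly sought:

- the Pareto set or the Pareto front, in multi-objective optimization (MOO);
- the set of all local maxima, in multi-modal optimization (MMO);
- the set of all local Pareto optima, in multi-objective multi-modal optimization (MOMMO).

We assume that the objectives are continuous subanalytic functions on $[0,1]^n$, evaluated exactly, and we count operations on real numbers. The problem may be non-smooth and degenerate, and the dominance relation need not be transitive.

For each of these sets, and for any set defined from the objectives by a first-order formula, we give an algorithm that reaches every sufficiently small Hausdorff precision $\varepsilon$ with i) $O(\log^{2n^2}(1/\varepsilon))$ evaluations, ii) a population of minimal size up to a factor depending only on the dimension, iii) a computation time equal to this size up to a polylogarithmic factor. The other constants, and the threshold on $\varepsilon$, depend on the problem.

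For objectives built from analytic functions, maxima, minima and roots, $O(\log^{n}(1/\varepsilon))$ evaluations suffice. For Pareto fronts with $n+1$ objectives, no deterministic algorithm improves on this order.

## 1 Introduction

Our starting point is [Source], which treats MOO, MMO and MOMMO as one problem: find the points that are undominated for some relation. In MOO the relation is a partial order. In MMO and MOMMO a point competes only with its neighbours, and the resulting relation, called β-dominance, is not transitive.

That paper proves the convergence of a random search and leaves three difficulties.

First, its axioms are restrictive. One of them requires every non-optimal point to be robustly dominated by an optimal point. This already fails for the maximization of $f(x)=x$ on $[0,1]$ with a small niche radius.

Second, its convergence rates depend on transitivity, so none is obtained for MMO or MOMMO.

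Third, convergence to the whole set is slow. A set of dimension $\delta$ requires a population of order $\varepsilon^{-\delta}$. The paper notes that this cost can be avoided when the target is compressible, as it is for linear problems.

We address the three difficulties for continuous subanalytic objectives. More precisely, we:

- replace an arbitrary subanalytic dominance relation by a tolerant one, whose survivors approximate the undominated set (theorem 1);
- extend this to all first-order targets, including local optima with no prescribed niche radius (theorem 2);
- reconstruct a continuous subanalytic function uniformly from polylogarithmically many values, without knowing where its singularities are (theorem 4);
- deduce convergence to the whole target at rate $\exp(-c\,m^{1/(2n^2)})$ after $m$ evaluations, with $c>0$ depending on the problem and with populations of optimal order (theorem 5, the main result);
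- obtain a polynomial rate for β-dominance from random draws alone, when the sampling law has a subanalytic support and gives polynomial mass to small balls (corollary 6);
- prove lower bounds for deterministic algorithms (theorem 7).

Thus all these targets are compressible, and the compressed description can be learned from few evaluations. Degeneracy affects the constants, but the exponent of the logarithm in the number of evaluations depends only on $n$.

Earlier work is reviewed in section 2, and notations are fixed in section 3. The hypotheses and the algorithm are in section 4. The theorems are proved in section 5 (5.1: selection; 5.2: reconstruction; 5.3: rates and space complexity). Section 6 discusses their limits.

## 2 State of the art

For Pareto dominance, [Source] bounds the mass left undominated by random search, and obtains roughly $m^{-1/D}$ for $D$ objectives under smoothness assumptions. Comparison-based complexity is studied in [Teytaud, 2007, 2011]. The lower bounds proved there do not apply to our algorithm, which uses the values of subanalytic objectives.

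Multistart methods find all local optima when these are isolated [Rinnooy Kan and Timmer, 1987]. For generic smooth maps, [Lovison, 2011] approximates Pareto-critical sets with an error quadratic in the mesh. The closest algorithm to ours is that of [Safey El Din et al., 2025]. It computes all local minimizers of a Morse function by fitting a polynomial and applying computer algebra. Without nondegeneracy, the optima of an accurate surrogate can be far from the true ones. Without smoothness, polynomial surrogates converge slowly.

Our selection step has several ancestors. Regularization of Pareto sets by tolerances goes back to [Molodtsov, 1978] and [Nefedov, 1984], and our tolerant relation is a power-law variant of the bounded trade-offs of [Geoffrion, 1968]. Using one pair of scales per dimension is an idea of [Gabrielov and Vorobjov, 2009], where it serves to preserve homotopy. In [Miller, 2010], first-order statements about quasianalytic functions are decided with the help of an oracle for exact identities, which we do not have. Our tuning of unknown exponents is in the spirit of [Lepski, 1990].

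Our reconstruction step uses an auxiliary polynomial, as in [Bombieri and Pila, 1989]. Approximating a function through an algebraic equation for its graph appears in [Shafer, 1974] and, with polynomial rates in $L^1$, in [Marx et al., 2021]. Parametrizations of polylogarithmic size for a *given* subanalytic set are constructed in [Binyamini and Novikov, 2019].

We know of no published polylogarithmic evaluation bound for the uniform recovery of an unknown continuous subanalytic function, nor for its set of local optima.

## 3 Notations

A problem is a map $f=(f_1,\dots,f_D):[0,1]^n\to[0,1]^D$, to be maximized. Both $|\cdot|$ and $\|\cdot\|$ are supremum norms.

For $A\subset[0,1]^a$, let $d_A(y)$ be the distance from $y$ to $A$, with $d_\emptyset=1$. We put $d_H(A,B)=\|d_A-d_B\|$, which is the Hausdorff distance when both sets are non-empty. It does not distinguish $A$ from its closure $\overline A$. The least number of closed balls of radius $\varepsilon$ covering $A$ is $\mathrm{cov}(A,\varepsilon)$.

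**Targets.** A *formula* is built with $\wedge,\vee,\neg,\exists,\forall$ from polynomial inequalities in variables ranging over $[0,1]$ and in values $f_l(x)$, where $x$ is a tuple of variables. A formula with $a$ free variables defines a *target* $S=S(f)\subset[0,1]^a$. Write $x\succ y$ when $f(x)\ge f(y)$ coordinatewise and $f(x)\ne f(y)$. The main examples are:

- the Pareto set $\{y;\ \neg\exists x,\ x\succ y\}$, and its image by $f$, the Pareto front;
- the local Pareto set $\{y;\ \exists r>0\ \forall x,\ |x-y|<r\Rightarrow\neg(x\succ y)\}$, which is the set of local maxima if $D=1$;
- the undominated set of any relation given by a formula, such as β-dominance with a fixed niche radius.

Constraints can be included as further components of $f$.

**Terms.** A *term* $u$ is built from constants, variables, values $f_l(x)$, a parameter $t\in(0,1/2]$ and its inverse. The allowed operations are sums, products, positive integer powers, $\max$, $\min$, and $\sup$ or $\inf$ over a variable. We write $u[g](t,y)$ for its value when $f$ is replaced by any map $g:[0,1]^n\to[0,1]^D$. By induction on the term, one computes an integer $b=b(u)$ such that $|u[g]|\le t^{-b}$ and

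$$|u[g](t,y)-u[f](t,y)|\le t^{-b}\,\|g-f\|. \tag{1}$$

**Costs.** An *evaluation* returns $f(x)$ exactly. An *operation* is an arithmetic operation, a comparison of reals, or the extraction of a real root of a univariate polynomial.

**Classical facts.** "Subanalytic" means globally subanalytic, which is the usual notion for bounded sets. For F1–F3, see [van den Dries and Miller, 1996].

**F1.** A set defined by a first-order formula from subanalytic sets and functions is subanalytic.

**F2.** If $A\neq\emptyset$ is subanalytic, then $\dim(\overline A\setminus A)<\dim A$. Given a subanalytic function on $A$, one can split $A$ into finitely many locally closed subanalytic pieces on which it is continuous. Its points of discontinuity therefore form a set of dimension less than $\dim A$.

**F3.** If $\theta:(0,1/2]\to(0,\infty)$ is subanalytic and non-decreasing, then $\theta(s)\ge s^K$ for some integer $K$. In particular, continuous subanalytic functions on a cube are Hölder.

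**F4** [Bierstone and Milman, 1988, theorem 0.1]. A compact subanalytic set is the image, under an analytic map, of a compact real analytic manifold of the same dimension.

**F5** [Basu et al., 2006]. Fix the number of variables. Quantifier elimination, the description of the connected components of a semialgebraic set, and the choice of a point in each component take a number of operations polynomial in the length of the description and the degrees. Moreover, the zero set of a non-zero polynomial of degree at most $q$, with $q\ge1$, cuts $(0,1)^n$ into $O(q^n)$ components.

## 4 Algorithm and hypotheses

We use one of two hypotheses.

**H1:** $f$ is continuous and subanalytic.

**H2:** H1 holds, and near each point of the cube each $f_l$ satisfies a monic equation
$$f_l^{\,q}+c_{q-1}(x)f_l^{\,q-1}+\dots+c_0(x)=0,$$
whose coefficients are analytic in a neighbourhood of that point in $\mathbb R^n$.

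**Remark.** H2 holds for every function obtained from the coordinates by composition with analytic functions, roots of non-negative quantities, absolute values, maxima and minima. Indeed, the germs integral over the analytic germs form a ring closed under roots. By Weierstrass division, an analytic function of such continuous germs is a polynomial in them with analytic coefficients. H1 also allows quotients that extend continuously, and maxima over auxiliary variables in a cube.

The algorithm uses two operators, which are constructed in section 5.

- **Reconstruction.** $\mathrm{Rec}(\pi,L)$ evaluates $f$ and returns a semialgebraic map $g:[0,1]^n\to[0,1]^D$. Here $\pi$ is a tuple of integers, and the integer $L$ governs the accuracy. There is one version for H1 and one for H2.
- **Selection.** $\mathrm{Sel}(N,t,g)=\{y;\ u_N[g](t,y)\le 2t\}$, where $u_1,u_2,\dots$ are the terms that theorem 2 associates with the target.

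Put $t_i=2^{-2^i}$. A *setting* is a triple $\sigma=(N,\pi,M)$, where $N$ and $M$ are positive integers. It defines the sets

$$A(\sigma,i)=\mathrm{Sel}\big(N,\ t_i,\ \mathrm{Rec}(\pi,M2^i)\big).$$

Good settings depend on $f$. To find one, we use slow reference sets $R_j=\mathrm{Sel}(j,t_j,g_j)$ for $j\ge2$. Here $g_j$ is the piecewise constant interpolant of $f$ on the grid of mesh $t_j^{\,j(b(u_j)+1)}$.

**Algorithm.** Fix a list in which every setting occurs infinitely often, and let $\sigma$ be its first entry. At generation $i=2,3,\dots$:

1. Advance the computation of $R_2,R_3,\dots$ by one evaluation or operation. Let $R_j$ be the last completed reference, if there is one.
2. Compute $A_i=A(\sigma,i)$ and $A(\sigma,i+1)$.
3. If $d_H(A_i,A(\sigma,i+1))>8t_i$, or if $d_H(A_i,R_j)>8t_j$, replace $\sigma$ by the next entry of the list.

For a requested precision $\varepsilon$, stop after the first generation with $9t_i\le\varepsilon/2$. The population $P_\varepsilon$ consists of the centres of the closed dyadic cubes that meet $A_i$ and have side in $(\varepsilon/2,\varepsilon]$. The generations do not depend on $\varepsilon$, so the run can always be resumed.

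## 5 Proofs

Sections 5.1 and 5.2 are independent of each other. They are combined in section 5.3.

### 5.1 Selection without transitivity

Let $X$ and $Y=[0,1]^a$ be cubes. Consider finitely many pairs of continuous subanalytic functions $\ell_p,w_p:X\times Y\to[0,1]$. Say that $x$ *beats* $y$ if $\ell_p(x,y)=0<w_p(x,y)$ for some $p$.

For Pareto dominance, $\ell$ is the largest loss and $w$ the largest gain among the objectives when $y$ is replaced by $x$. In general we assume no order property.

**Theorem 1 (tolerant dominance).** *Let $S$ be the set of points of $Y$ that are not beaten, and put*
$$V(y)=\max_{p,\,x}\ \max\big(0,\ (t\,w_p(x,y))^N-\ell_p(x,y)\big).$$
*There is $N_0$ such that, for all $N\ge N_0$ and $t\in(0,1/2]$:*

*(i) every point of $S$ is within distance $t$ of a zero of $V$;*

*(ii) $d_S(y)\ge t$ implies $V(y)\ge t^{N^{2a+2}}$.*

**Proof.**

*Step 1: compact parts of $S$.* By F2, $S$ is a finite union of locally closed subanalytic sets $B$. Let $S(s)$ be the union of the sets $\{z\in\overline B;\ d_{\overline B\setminus B}(z)\ge s\}$. The sets $S(s)$ are compact, and they increase to $S$ as $s$ decreases to $0$.

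*Step 2: points that are barely beaten.* Let $G(y)$ be the largest value of $w_p(x,y)$ over the pairs $(p,x)$ with $\ell_p(x,y)=0$, or $0$ if there is no such pair. Then $S=\{G=0\}$. Define $Z_0=Y\setminus\overline S$ and
$$Z_{j+1}=\{z\in Z_j;\ \text{some sequence } z_r\in Z_j \text{ satisfies } z_r\to z,\ G(z_r)\to0\}.$$
Each $Z_j$ is subanalytic and closed in $Z_0$. Since $G>0$ on $Z_0$, the restriction of $G$ to $Z_j$ is discontinuous at every point of $Z_{j+1}$. By F2 the dimension drops at each stage, so $Z_{a+1}=\emptyset$.

*Step 3: four inequalities.* There is an integer $K\ge1$ such that, for all $s\in(0,1/2]$:

- (a) moving $y$ by at most $s^K$ changes each $\ell_p(x,y)$ and $w_p(x,y)$ by at most $s$;
- (b) every point of $S$ is within distance $s$ of $S(s^K)$;
- (c) if $z\in S(s)$ and $w_p(x,z)\ge s$, then $\ell_p(x,z)\ge s^K$;
- (d) if $z\in Z_j$, $d_S(z)\ge s$ and $d_{Z_{j+1}}(z)\ge s$, then $G(z)\ge s^K$.

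We first check each statement with some positive number in place of $s^K$. For (a), use uniform continuity. For (b), use a finite $s$-net of $S$. For (c), $\ell_p$ is continuous and positive on the compact set concerned. In (d), the set of points $z$ concerned is compact and disjoint from $Z_{j+1}$, so $G$ cannot tend to $0$ along a sequence in it.

In each case, half the supremum of the admissible numbers in $(0,1]$ is a non-decreasing subanalytic function of $s$. Then F3 gives $K$.

We take $N_0=K(2K+2)$.

*Step 4: proof of (i).* By (b), it suffices to show that $V(z)=0$ for $z\in S(t^K)$. Suppose $w=w_p(x,z)>0$. Applying (c) with $s=t^Kw$ gives
$$\ell_p(x,z)\ge(t^Kw)^K\ge(tw)^N.$$

*Step 5: proof of (ii).* Define $\rho_{a+1}=t$ and $\rho_j=\rho_{j+1}^{N^2}$ for $j=a,\dots,0$. Thus $\rho_0=t^{N^{2a+2}}$.

Let $d_S(y)\ge t$, and let $j$ be the largest index such that $d_{Z_j}(y)<\rho_j$. It exists because $y\in Z_0$, and $j\le a$. Put $\rho=\rho_{j+1}$ and choose $z\in Z_j$ with $|y-z|<\rho^{N^2}$.

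Both $d_S(y)$ and $d_{Z_{j+1}}(y)$ are at least $\rho$. Hence both $d_S(z)$ and $d_{Z_{j+1}}(z)$ are at least $\rho-\rho^2\ge\rho^2$. By (d), $G(z)\ge\rho^{2K}$, and so
$$V(z)\ge(t\rho^{2K})^N\ge\rho^{(2K+1)N}.$$
The map $w\mapsto(tw)^N$ is 1-Lipschitz on $[0,1]$. Since $N\ge N_0$, (a) applies to $y$ and $z$ with $s=\rho^{(2K+2)N}$. Therefore
$$V(y)\ge\rho^{(2K+1)N}-2\rho^{(2K+2)N}\ge\rho^{(2K+2)N}\ge\rho^{N^2}\ge\rho_0.\qquad\blacksquare$$

**Interpretation.** The threshold in (ii) is an explicit function of $t$, $N$ and the dimension. All the unknown geometry of the problem is absorbed in the single condition $N\ge N_0$.

We now treat arbitrary formulas. Consider a rule assigning to each problem $f$ satisfying H1 a continuous subanalytic function $v_f$ on a fixed cube. Call it *reachable* if there is a computable sequence of terms $u_N$, differing only in their exponents, such that for every such $f$
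$$\exists N_0\ \ \forall N\ge N_0\ \ \forall t\in(0,1/2],\qquad\|u_N[f](t,\cdot)-v_f\|\le t.$$

**Theorem 2 (all first-order targets).** *For every formula, the distance $d_{S(f)}$ to its target is reachable.*

**Proof.** Reachability is preserved by $\max$, $\min$, absolute values, the addition of dummy variables and minimization over variables.

Call a set depending on $f$ *constructible* if it is a fixed Boolean combination of zero sets of reachable functions. An atomic inequality $h\ge0$ defines the zero set of the term $\max(0,-h)$, so it defines a constructible set.

*Step 1: if $R\subset X\times Y$ is constructible and $S=\{y;\ \forall x,\ (x,y)\notin R\}$, then $d_S$ is reachable.*

Write $R$ in disjunctive normal form. In each conjunction, let $\ell_p$ be the largest absolute value of the functions required to vanish. Let $w_p$ be the smallest absolute value of those required not to vanish. Truncate both at $1$, with $\ell_p=0$ or $w_p=1$ if the corresponding list is empty. These functions are reachable, and theorem 1 applies to them.

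With $e=N^{2a+2}$, put
$$W(y)=\min\Big(1,\ \min_{z\in Y}\big(|y-z|+t^{-e}V(z)\big)\Big).$$
By (i), $W\le d_S+t$. By (ii), each $z$ either contributes at least $1$ or satisfies $d_S(z)<t$. Hence $W\ge d_S-t$.

Now replace $\ell_p$ and $w_p$ by their terms of index $N$ at precision $t^{e+1}$, truncated to $[0,1]$. For large $N$, this changes $V$ by at most $2t^{e+1}$ and $W$ by at most $2t$. We obtain a term with error at most $3t$, and we substitute $t/3$ for $t$.

*Step 2: closures.* If $B$ is constructible, apply step 1 to its complement, with a dummy variable $x$. This shows that $d_B$ is reachable, and hence that $\overline B$ is constructible.

*Step 3.* Let $E\subset Y$ be the projection of a constructible set $R\subset X\times Y$, and let $C\subset Y$ be constructible. Then $\overline{C\cap E}$ is constructible, because
$$d_{C\cap E}(y)=\min_x d_{R\cap(X\times C)}(x,y).$$
The set $\overline{C\setminus E}$ is also constructible, by step 1 applied to $R\cup(X\times(Y\setminus C))$.

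*Step 4: $E$ is constructible.* Put $E_0=E$, $C_j=\overline{E_j}$ and $E_{j+1}=C_j\setminus E_j$. By induction, $E_j=C_j\cap E$ for even $j$, and $E_j=C_j\setminus E$ for odd $j$. So $C_{j+1}$ is alternately $\overline{C_j\setminus E}$ and $\overline{C_j\cap E}$. By step 3, every $C_j$ is constructible. By F2, $E_{a+1}=\emptyset$. Thus
$$E=C_0\setminus\big(C_1\setminus(\cdots\setminus C_a)\big),$$
and this Boolean expression is the same for all $f$.

*Step 5.* Constructible sets are now known to be stable under Boolean operations and projections. Every target is therefore constructible, and step 2 concludes. $\blacksquare$

Together with (1), theorem 2 gives the following for $N\ge N_0(f)$ and $t<1/4$:
$$\|g-f\|\le t^{\,b(u_N)+1}\quad\Longrightarrow\quad d_H\big(\mathrm{Sel}(N,t,g),S\big)\le4t. \tag{2}$$
Indeed, $|u_N[g]-d_S|\le2t$, so $S\subset\mathrm{Sel}(N,t,g)\subset\{d_S\le4t\}$.

### 5.2 Reconstruction from few evaluations

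The objectives are reconstructed separately, so in this section $f$ is scalar. Let $\Gamma\subset[0,1]^{n+1}$ be its graph. Let $\Gamma_k$ be the part of $\Gamma$ above the grid $\{0,1/k,\dots,1\}^n$.

The difficulty is that $f$ may have thin features. For instance, $\max(0,x_1^{10}-|x_2-x_1^2/2|)$ has a curved ridge whose narrow end passes between the grid points. The next lemma shows that an approximate *equation* of the graph extends into such features.

**Lemma 3.** *Assume H1. Let $U\subset\mathbb C^{n+1}$ be an open neighbourhood of $\Gamma$, and let $\gamma>0$. There is $c>0$ such that the following holds for all large $k$. If $F$ is holomorphic on $U$, $|F|\le1$ on $U$ and $|F|\le e^{-\gamma k}$ on $\Gamma_k$, then $|F|\le e^{-ck}$ on $\Gamma$.*

**Proof.**

*Step 1.* By F4, $\Gamma=\Phi(\mathcal M)$, with $\mathcal M$ a compact analytic manifold of dimension $n$ and $\Phi$ analytic. Let $\Phi'$ consist of the first $n$ coordinates of $\Phi$.

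Discard the components of $\mathcal M$ on which $\Phi'$ has rank less than $n$ everywhere. By Sard's theorem, their images under $\Phi'$ have measure zero. The image under $\Phi$ of the other components is compact, and contains the graph above a dense set. Since $f$ is continuous, it is still all of $\Gamma$.

It therefore suffices to treat one remaining component $\mathcal M_0$. At some point of $\mathcal M_0$, the map $\Phi'$ is a local diffeomorphism. So $f$ is analytic near the image $x_0$ of this point. For some $r>0$ independent of $F$, the function $h(x)=F(x,f(x))$ extends holomorphically, with $|h|\le1$, to the polydisc of centre $x_0$ and radius $r$.

*Step 2: smallness on a fixed cube.* Fix $\rho>0$ such that $4^n\cdot2\rho/r\le1/2$ and $n\rho\ln4\le\gamma/2$. Put $q=\lceil\rho k\rceil$ and $B=x_0+[0,\rho]^n$. On each axis, take the first $q$ grid values from the coordinate of $x_0$ onwards. For large $k$, the resulting $q^n$ nodes are within $2\rho$ of $x_0$.

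Let $h_q$ be the Taylor polynomial of $h$ at $x_0$ of total degree less than $q$. By Cauchy's estimates, $|h-h_q|\le2(2\rho/r)^q$ within distance $2\rho$ of $x_0$.

For the nodes $1,\dots,q$, the $j$-th Lagrange polynomial is bounded on $[0,q+1]$ by $q!/((j-1)!\,(q-j)!)$. These bounds sum to $q2^{q-1}\le4^q$. Interpolating $h_q$ in each variable, we get
$$\sup_B|h|\le2(2\rho/r)^q+4^{nq}\big(e^{-\gamma k}+2(2\rho/r)^q\big)\le e^{-c_1k}$$
for some $c_1>0$ and all large $k$. Hence $|F\circ\Phi|\le e^{-c_1k}$ on a fixed non-empty open subset of $\mathcal M_0$.

*Step 3: propagation.* Cover $\mathcal M_0$ by finitely many analytic charts with domain $(-1,1)^n$. Choose them so that, in each chart, $\Phi$ extends holomorphically to the polydisc of radius $2$, with values in a bounded subset of $U$.

Let $B'\subset[-1,1]^n$ be a cube with non-empty interior. The two-constants theorem, applied to one variable at a time, gives $\theta>0$ such that
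$$\sup_{[-1,1]^n}|\psi|\le\big(\sup_{B'}|\psi|\big)^\theta$$
for every holomorphic $\psi$ bounded by $1$ on this polydisc.

Apply this to $F\circ\Phi$, first in a chart meeting the open set of step 2, and then from each chart to those that overlap it. Since $\mathcal M_0$ is connected, all charts are reached in finitely many steps. $\blacksquare$

**Theorem 4 (reconstruction).** *Put $\kappa=2n^2$ under H1, and $\kappa=n$ under H2. In each case there is a deterministic procedure $\mathrm{Rec}(\pi,L)$ with the following properties.*

- *For every fixed $\pi$, it uses $O(L^\kappa)$ evaluations, in two rounds, and $O(L^{C_n})$ operations, where $C_n$ depends only on $n$. It returns a semialgebraic function $g$ with values in $[0,1]$.*
- *For every $f$ satisfying the hypothesis, there are $\pi$ and $c>0$ such that $\|g-f\|\le e^{-cL}$ for all large $L$.*

**Proof.** Put $\eta=e^{-L}$. The first round produces a polynomial $Q(x,z)$ and a number $\tau>0$. For a suitable $\pi$ and all large $L$, they will satisfy:

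- (A) $|Q|<\tau$ on $\Gamma$;
- (B) in every cube of side $\eta$ contained in $[0,1]^n$, the points $x$ for which $\{z\in[0,1];\ |Q(x,z)|<\tau\}$ has measure at most $\eta$ form a set of positive measure.

*Step 1: first round under H1.* The parameter $\pi$ is an integer $\nu$. Put
$$d=(\nu L)^n,\qquad k=(\nu L)^{n+1},\qquad\tau=\eta^{(n+2)d}.$$
Evaluate $f$ on the grid of mesh $1/k$. Call a polynomial *normalized* if it has total degree at most $d$ and norm $1$ in $L^2([0,1]^{n+1})$. Let $Q$ minimize $\sum_{\Gamma_k}Q^2$ among normalized polynomials. This is an eigenvector computation.

Expansion in Legendre polynomials shows that normalized polynomials are bounded by $C^d$ on any fixed bounded subset of $\mathbb C^{n+1}$, with $C\ge1$ depending on the subset.

Fix a bounded neighbourhood $U$ of $\Gamma$, and $J$ charts covering $\Gamma$ as in step 3 of lemma 3. The space of polynomials of degree at most $d$ has dimension greater than
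$$\frac{d^{n+1}}{(n+1)!}=\frac{k^n}{(n+1)!}.$$
Requiring the composition with $\Phi$ to vanish to order $T$ at the centre of every chart imposes at most $JT^n$ linear conditions. So some normalized polynomial $Q^*$ satisfies them for $T=\lfloor k\,(J(n+1)!)^{-1/n}\rfloor$. The Schwarz lemma gives $|Q^*|\le C^d2^{-T}$ on $\Gamma$.

By minimality, $|Q|\le(k+1)^{n/2}C^d2^{-T}$ on $\Gamma_k$. Since $d=o(k)$, this is at most $e^{-\gamma k}$ for large $L$, with $\gamma>0$ independent of $\nu$. Lemma 3, applied to $Q/C^d$, gives
$$|Q|\le C^de^{-ck}\le e^{-ck/2}=\eta^{\,c\nu d/2}\quad\text{on }\Gamma,$$
with $c$ independent of $\nu$. Thus (A) holds if $c\nu/2>n+2$.

For (B), we use the inequality of [Brudnyi and Ganzburg, 1973]. If $E\subset[0,1]^{n+1}$ has volume $v>0$ and $\deg Q\le d$, then
$$\sup_{[0,1]^{n+1}}|Q|\le\big(4(n+1)/v\big)^d\,\sup_E|Q|.$$
If (B) failed, the part of $[0,1]^{n+1}$ where $|Q|<\tau$ would have volume at least $\eta^{n+1}$. We would get $1\le(4(n+1)\eta)^d$, which is false for large $L$.

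*Step 2: first round under H2.* Now $\pi=(\nu_0,\nu,\nu')$. Cut the cube into $\nu_0^n$ equal subcubes, and treat each one separately after rescaling it to $[0,1]^n$. If $\nu_0$ is large, a single monic equation holds on each subcube, with coefficients analytic in a neighbourhood of it. If $\nu$ is large, we may multiply this equation by a power of $z$ so that its degree is $\nu$.

Put $\lambda=1+1/\nu$, $k=\nu'L$ and $\tau=\eta^{2\nu}$. Evaluate $f$ on the grid of mesh $1/k$. Let $T_\alpha$ be the tensor Chebyshev polynomials of $[0,1]^n$, and let $|\alpha|_1$ be the total degree of $T_\alpha$. Among the polynomials
$$Q=z^\nu+\sum_{j<\nu}\ \sum_{|\alpha|_1\le k}q_{j\alpha}\,T_\alpha(x)\,z^j,$$
choose the one that minimizes
$$\sum_{j,\alpha}\lambda^{2|\alpha|_1}q_{j\alpha}^2+\frac{\lambda^{2k}}{(k+1)^n}\sum_{\Gamma_k}Q^2.$$
This is a linear least-squares problem.

By analyticity, the Chebyshev coefficients of the true equation are $O(\Lambda^{-|\alpha|_1})$ for some $\Lambda>1$. Take $\nu$ large enough that $\lambda<\Lambda$. Truncating the true equation at degree $k$ leaves a residual $O(\lambda^{-k})$ on $\Gamma$. So the minimum is bounded independently of $k$.

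Consequently $q_{j\alpha}=O(\lambda^{-|\alpha|_1})$. Hence $Q$ is bounded, independently of $k$, on the product of the Bernstein ellipses of parameter $\sqrt\lambda$ with the disc $|z|<2$. Also, $|Q|=O((k+1)^{n/2}\lambda^{-k})$ on $\Gamma_k$.

Lemma 3 gives $|Q|=O(e^{-ck})$ on $\Gamma$, with $c$ independent of $\nu'$. Thus (A) holds if $c\nu'>2\nu$.

Since $Q$ is monic, $|Q(x,z)|<\tau$ forces $z$ to be within $\eta^2$ of one of the $\nu$ complex roots of $Q(x,\cdot)$. Such real $z$ form a set of measure at most $2\nu\eta^2$. So (B) holds for large $L$.

*Step 3: second round.* It remains to find which branch of the equation is the graph. Let $\widetilde Q$ be the square-free part of $Q^2-\tau^2$. Let $\Delta(x)$ be the resultant in $z$ of $\widetilde Q$ and $\partial_z\widetilde Q$. By (A) and (B), $Q$ depends on $z$, so $\Delta$ is a non-zero polynomial. Its degree is at most $8\deg_xQ\cdot\deg_zQ$.

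Let $\Omega$ be a connected component of $\{x\in(0,1)^n;\ \Delta(x)\ne0\}$. Above $\Omega$, the polynomial $\widetilde Q(x,\cdot)$ has constant degree and simple roots. Its real roots are thus continuous functions that never meet, and they cut $\Omega\times\mathbb R$ into open bands.

By (A), the graph of $f$ meets none of these roots. The graph above $\Omega$ is connected, so it lies in a single band, and $|Q|<\tau$ throughout this band. One evaluation in $\Omega$ identifies the band. We make one such evaluation for each $\Omega$.

*Step 4: the surrogate.* For $x\in\Omega$, let $I(x)$ be the section of the identified band, intersected with $[0,1]$. It is an interval containing $f(x)$. Call $x$ *good* if $I(x)$ has length at most $\eta$. By (B), every point of the cube is within $\eta$ of a good point. Define
$$g(x)=\inf\{z;\ z\in I(x')\text{ for some good }x'\text{ with }|x-x'|\le\eta\}.$$
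Then $|g(x)-f(x)|\le\eta+\sup_{|x-x'|\le\eta}|f(x)-f(x')|$. Since $f$ is Hölder, this is at most $e^{-cL}$ for some $c>0$ and all large $L$.

For unsuitable $\pi$ or $L$, an instruction in steps 3 and 4 may be undefined. The procedure then returns $g=0$.

*Step 5: costs.* We use F5. Under H1, the two rounds take $O(k^n)=O(L^{n(n+1)})$ and $O(d^{2n})=O(L^{2n^2})$ evaluations. Under H2, $\deg_zQ=\nu$ is fixed, so each round takes $O(L^n)$ evaluations. These bounds hold whether or not $\pi$ is suitable.

The remaining work consists of linear algebra and of semialgebraic computations in a number of variables depending only on $n$. All the data have size polynomial in $L$. $\blacksquare$

**Interpretation.** A coarse grid determines an approximate equation of the whole graph, including its thin parts. One adaptive round then selects the right branches.

### 5.3 Convergence rates and space complexity

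**Theorem 5 (main result).** *Fix $n$, $D$ and a formula with $a$ free variables. Let $f$ satisfy H1, with $\kappa=2n^2$, or H2, with $\kappa=n$. Run the corresponding version of the algorithm of section 4. There are $C$ and $\varepsilon_0>0$, depending on $f$, such that for all $\varepsilon<\varepsilon_0$:*

1. *$d_H(P_\varepsilon,S)\le\varepsilon$;*
2. *at most $C\log^\kappa(1/\varepsilon)$ evaluations are made;*
3. *$P_\varepsilon$ has at most $8^a\,\mathrm{cov}(S,\varepsilon)$ elements;*
4. *at most $C\,(1+\mathrm{cov}(S,\varepsilon))\log^{C'}(1/\varepsilon)$ operations are made, where $C'$ does not depend on $f$.*

*Moreover, a semialgebraic description of a set within Hausdorff distance $\varepsilon$ of $S$ is obtained after $C\log^{C'}(1/\varepsilon)$ operations.*

**Proof.**

*Step 1: some setting is valid.* Call $\sigma$ *valid* if $d_H(A(\sigma,i),S)\le4t_i$ for all large $i$. Take $N\ge N_0(f)$. Take $\pi$ and $c$ from theorem 4, with one tuple of parameters for each objective. If $cM\ge b(u_N)+1$, then $(N,\pi,M)$ is valid by (2).

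*Step 2: the references converge.* Since $f$ is Hölder, $\|g_j-f\|\le t_j^{\,b(u_j)+1}$ for all large $j$. By (2), $d_H(R_j,S)\le4t_j$ for all large $j$. The index $j$ used at generation $i$ is at most $i$, and it tends to infinity with $i$.

*Step 3: the setting stabilizes.* Otherwise, the valid setting of step 1 would be adopted at arbitrarily late generations. By step 2 and the triangle inequality, it passes both tests at all sufficiently late generations. It would then never be abandoned, which is a contradiction.

*Step 4: precision.* The final setting need not be valid, but it passes both tests from some generation on. The second test and step 2 give $d_H(A_i,S)\to0$. The first test then gives, for all large $i$,
$$d_H(A_i,S)\le\sum_{i'\ge i}d_H(A_{i'},A_{i'+1})\le\sum_{i'\ge i}8t_{i'}\le9t_i.$$
Since $d_H(P_\varepsilon,A_i)\le\varepsilon/2$, item 1 follows.

*Step 5: evaluations.* The generations before stabilization have a finite total cost. Each later generation $i$ takes $O(2^{i\kappa})$ evaluations, by theorem 4. The last one satisfies $2^i=O(\log(1/\varepsilon))$. Summing gives item 2.

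*Step 6: population.* Take a minimal cover of $S$ by balls of radius $\varepsilon$. Every member of $P_\varepsilon$ is within $2\varepsilon$ of one of their centres. The population lies on a grid of mesh greater than $\varepsilon/2$, so a ball of radius $2\varepsilon$ contains at most $8^a$ members. This is item 3.

*Step 7: operations.* The terms $u_N$ differ only in their exponents. So $A(\sigma,i)$ and the two tests are described by semialgebraic formulas whose number of variables is independent of $\sigma$ and $i$. The reference available at generation $i$ was written down in at most $i$ steps. By F5, each generation after stabilization costs $O(2^{iC''})$ operations, with $C''$ independent of $f$. This proves the last assertion.

Finally, compute $P_\varepsilon$ by recursively subdividing the dyadic cubes that meet $A_i$. There are $O(\log(1/\varepsilon))$ levels. No level has more such cubes than the last one, and each intersection test has polylogarithmic cost. Item 4 follows from item 3. $\blacksquare$

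**Interpretation.** After $m$ evaluations, the error is at most $\exp(-c\,m^{1/\kappa})$ for large $m$. As $\varepsilon\to0$, the limit set of the populations is exactly $\overline S$. This holds for MOO, MMO and MOMMO, including problems with plateaus, ridges of optima or weakly dominated boundaries.

**Second interpretation.** Any population of precision $\varepsilon$ has at least $\mathrm{cov}(S,\varepsilon)$ members. This is the space lower bound of [Source, lemma 7]. Items 3 and 4 match it in population size, and in time up to logarithms. By item 2, it is not a lower bound on the number of evaluations.

We now return to the model of [Source], where the only information is a sequence of independent draws from a law $\mu$ on a cube. A draw may, for example, be a pair $(x,f(x))$.

**Corollary 6 (random search with β-dominance).** *Assume that the support $\Sigma$ of $\mu$ is subanalytic. Assume that, for some $K$, every ball of radius $s\le1/2$ centred in $\Sigma$ has mass at least $s^K$. Let $S$ be the set of points of $\Sigma$ that are undominated, or locally undominated, in $\Sigma$ for a given semialgebraic relation.*

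*There is an algorithm that sees only the draws and has the following property. Almost surely, there is a finite $C$ such that, for all small $\varepsilon$, it satisfies items 1 and 3 of theorem 5 after at most $\varepsilon^{-C}$ draws.*

**Proof.** The function $f=d_\Sigma$ satisfies H1, and $S$ is defined from it by a formula. Let $g^{(m)}$ be the distance to the first $m$ draws.

Take an $s$-net of $\Sigma$ with $s=m^{-1/(2K)}$ and with polynomially many points. Each of its balls is missed by all $m$ draws with probability at most $e^{-\sqrt m}$. By the Borel–Cantelli lemma, almost surely $\|g^{(m)}-f\|\le2m^{-1/(2K)}$ for all large $m$.

In the algorithm, replace $\mathrm{Rec}(\pi,L)$ by $g^{(2^L)}$. Replace $g_j$ by $g^{(m)}$ with $m=t_j^{-j(b(u_j)+1)}$. Steps 1–4 and 6 above still apply. After stabilization, generation $i$ needs only the first $t_i^{-2M}$ draws. The last generation satisfies $t_i\ge(\varepsilon/18)^2$. $\blacksquare$

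We finish by showing that the exponent obtained under H2 cannot be lowered in general.

**Theorem 7 (lower bounds).** *Consider either the Pareto front with $D=n+1$, and put $r=n$, or the set of local maxima with $D=1$ and $n\ge2$, and put $r=n-1$. No deterministic algorithm reaches every sufficiently small precision $\varepsilon$ with $o(\log^r(1/\varepsilon))$ evaluations on every analytic problem. This holds even if all constants and thresholds may depend on the problem.*

**Proof.**

*Step 1: the problems.* Let $h:[0,1]^r\to[1/4,3/4]$ be analytic and $\tfrac12$-Lipschitz. In the two cases, take respectively
$$f(x)=\Big(x_1,\dots,x_n,\ \frac{h(x)+\sum_l(1-x_l)}{n+1}\Big),\qquad f(x)=1-\big(x_n-h(x_1,\dots,x_{n-1})\big)^2.$$
In the first case every point is Pareto optimal, and the front is the graph of the last objective. In the second case the target is the graph of $h$. Both are graphs of 1-Lipschitz functions, so the targets $S_h$ satisfy
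$$\frac{\|h-h'\|}{2(n+1)}\le d_H(S_h,S_{h'})\le\|h-h'\|.$$
Each evaluation of $f$ is determined by one value of $h$.

*Step 2.* Suppose that such an algorithm exists. Run it successively for $\varepsilon=t_2,t_3,\dots$, making at least one evaluation in each run. Let $P^{(m)}$ be the last population completed within $m$ evaluations. The runs up to $t_{i+1}$ use $o(2^{ir})$ evaluations in total. Hence, for every $h$,
$$m^{-1/r}\,\ln d_H(P^{(m)},S_h)\to-\infty. \tag{3}$$

*Step 3: construction of $h$.* Choose increasing integers $q_j$ such that
$$\sum_j2r\,q_j^2e^{-q_j}\le\frac14,\qquad\sum_{i>j}e^{-q_i}\le\frac{e^{-q_j}}{4(n+1)}.$$
Put $m_j=q_j^r$ and $h_0=1/2$.

Given $h_{j-1}$, consider the first $m_j$ points at which the run on $h_{j-1}$ queries it. Since $(q_j+1)^r>m_j$, some polynomial $p_j$ vanishes at these points, has degree at most $q_j$ in each variable, and has $\|p_j\|=1$.

The two functions $h_{j-1}\pm e^{-q_j}p_j$ lead to the same population $P^{(m_j)}$. By step 1, the error of this population is at least $e^{-q_j}/(2(n+1))$ for one of them. Call that one $h_j$.

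*Step 4.* Let $h=\lim h_j$. By Markov's inequality and the choice of the $q_j$, the functions $h_j$ and $h$ have the required range and Lipschitz constant. By Bernstein's inequality, $|p_j|\le\lambda^{rq_j}$ on the product of the ellipses of parameter $\lambda>1$. Taking $\lambda^r<e$ shows that $h$ is analytic.

By induction, every $p_i$ with $i\ge j$ vanishes at the first $m_j$ queries. So the run on $h$ produces the same $P^{(m_j)}$ as the run on $h_j$, and
$$d_H(P^{(m_j)},S_h)\ge\frac{\exp(-m_j^{1/r})}{4(n+1)}\quad\text{for all }j.$$
This contradicts (3). $\blacksquare$

## 6 Conclusion

For continuous subanalytic objectives, we have obtained:

- Hausdorff convergence to every first-order target, including those of MOO, MMO and MOMMO, without transitivity, nondegeneracy or a known niche radius;
- a polylogarithmic number of evaluations, whose order under H2 is optimal among deterministic algorithms for Pareto fronts with $n+1$ objectives;
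- populations of minimal size up to a factor $8^a$, computed in a time that exceeds this size only by a polylogarithmic factor;
- a polynomial rate for β-dominance from random draws alone, under the assumptions of corollary 6.

These results have limits. They are asymptotic for each fixed problem. The algorithm does not know $\varepsilon_0$, so it provides no certified stopping criterion. It uses exact values and quantifier elimination, and we make no claim about its practical efficiency or about noisy or comparison-based settings. The hypotheses exclude functions such as $x\log x$ near $0$.

Two exponents remain open. Under H1, the best exponent of the logarithm valid for all targets lies between $n$ and $2n^2$. For local maxima under H2, it lies between $n-1$ and $n$.
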